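# The Statistical Price of Exact Consensus over Networks with Many Byzantine Neighbors

Claude

*Autonomous unpublished manuscript*

Abstract—**Decentralized learning algorithms are meant to leave all honest workers with the same model. We study the cost of this requirement when each honest worker holds $m$ samples from a common distribution and messages are unsigned. The attackers are computationally unbounded. They control half of a complete network of at least five workers, or $\lceil\Delta/2\rceil+1$ workers of a non-complete $\Delta$-regular network with $\Delta\ge2$. Suppose that any two honest outputs differ with probability at most $\rho$, where $\rho$ is below a small absolute constant. We prove that estimating a $d$-dimensional Gaussian mean then has squared error $\Omega(d/(m\rho^2))$, for any number of workers and rounds. Up to a constant, this is no better than one worker learning alone. If the attackers can also read the honest samples, the bound becomes $\Omega(d^2/(m\rho^2))$. With public coins, the second bound is attained on every network, and the first on complete networks with at least $d$ workers and a constant honest fraction. Both bounds follow from a general reduction from consensus to replicable learning. In the same setting, a Gaussian mean cannot be learned in consensus without public coins, and a class on a countable domain is PAC learnable in consensus, in a bounded number of rounds, if and only if its Littlestone dimension is finite.**

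## I. Introduction

A network of workers that learn together has two goals. The workers should reach one common model, and this model should be more accurate than what each could learn from its own data. Without attackers, consensus methods such as decentralized ADMM achieve both goals.

Many recent works try to keep both goals when some workers are Byzantine. Robust aggregation rules do so when the weight of the attackers is limited [3], [4]. Other methods try to identify the attackers [5], or allow honest workers to stop and raise an alarm [6]. Cao and Lai [1], following [2], consider workers that sample from a common distribution, and they place no bound on the number of attackers. Each worker accumulates the distance between its model and that of each neighbor, and drops the link when the total passes a threshold. Their guarantee is stated for the pieces into which the network may then break. This leaves a basic question. Can any method keep the honest workers at one model, and still gain from their combined data, when half of a neighborhood may be Byzantine?

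Each goal can be reached separately. A worker that keeps some samples private can use them to choose among the suggestions of its neighbors. In high dimension this is far better than learning alone, even under a Byzantine majority [7]. Agreement on arbitrary inputs against $f$ attackers needs more than $3f$ workers and connectivity $2f+1$ [8]–[10], but samples from a common distribution are not arbitrary inputs. A *replicable* algorithm [11] uses shared random coins to return the same output, with high probability, on two independent samples. Workers that run such an algorithm agree without sending any message. The classical impossibility theorems therefore do not answer the question.

In this paper we show that the two goals are incompatible, and we find the cost of agreement. The table gives the squared error for a Gaussian mean on a complete network of $N\ge\max\{d,5\}$ workers, up to half of them Byzantine. Public coins are available, and the disagreement probability $\rho$ is below an absolute constant.

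| Attackers | Agreement not required | Agreement required |
|---|---|---|
| cannot read honest samples | $O(1/m)$ | $\Theta(d/(m\rho^2))$ |
| can read honest samples | $O(d/m)$ | $\Theta(d^2/(m\rho^2))$ |

The lower bounds are the main contribution. They hold for all protocols, including those that agree only in the limit. On complete networks they hold even if only most pairs of honest workers must agree.

The proof starts from the covering argument of Fischer, Lynch and Merritt [10], in which the attackers simulate a larger network. The covers used there are rings. Ours is a tree on which a free group acts, and the data distribution drifts along the tree. Kesten's theorem [13] gives a spectral gap for functions of independent variables on such a tree, as in the theory of factors of i.i.d. processes [14]. The gap forces the common output to be essentially a function of the distribution and the public coins. This function must also ignore changes of the distribution that a *single* worker cannot detect. We then apply isoperimetry, as Hopkins et al. [12] did for replicable mean estimation. Their bound concerns one learner with a fixed sample, whereas ours allow any number of communicating workers.

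## II. Model

The network is a graph $G=(V,E)$ with $N$ workers, and $\mathcal N_i$ is the set of neighbors of worker $i$. A learning problem consists of distributions $(P_\theta)_{\theta\in\Theta}$ and sets $\mathcal Y_\theta$ of acceptable outputs. All spaces are standard Borel and all maps are measurable. Each honest worker $i$ holds an independent sample $S_i\sim P_\theta^m$.

Our main example is the *Gaussian problem with accuracy $\varepsilon$*:

$$\Theta=\mathbb R^d,\qquad P_\theta=N(\theta,I_d),\qquad \mathcal Y_\theta=\{y:\|y-\theta\|\le\varepsilon\}.$$

This is risk minimization for the smooth and strongly convex loss $\frac12\|X-y\|^2$.

A protocol runs in synchronous rounds. Each worker knows $G$ and its own identity, and knows which neighbor sent each message. Messages have any length and are not signed. Workers have private coins. They also have public coins $\omega$, which are revealed round by round to everyone, including the attackers. The output $Y_i$ is a function of everything worker $i$ sees. The number of rounds may be infinite, so $Y_i$ may be a limit of iterates.

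The set $B$ of attackers is an unknown member of a known family $\mathfrak B$. The attackers collude, have unlimited computing power, know $\theta$ and see all messages. They cannot predict future coins. We call them *informed* if they can also read the honest samples, and *blind* otherwise.

**Definition 1.** The following properties are required for every $\theta$, every $B\in\mathfrak B$ and every attack.

- *Error probability $\beta$*: $\Pr\{Y_i\notin\mathcal Y_\theta\}\le\beta$ for each honest $i$.
- *$\rho$-agreement*: $\Pr\{Y_i\ne Y_j\}\le\rho$ for each pair of honest workers.
- *$\rho$-agreement on average*: the mean of $\Pr\{Y_i\ne Y_j\}$ over pairs of distinct honest workers is at most $\rho$.
- *$\rho$-unanimity*: all honest outputs are equal with probability at least $1-\rho$.

Unanimity implies agreement, which implies agreement on average. The lower bounds use the following assumption.

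**Assumption 1.** *One of these conditions holds.*

*(A) $G$ is complete, $N\ge5$, and $\mathfrak B$ contains every set of $\lfloor N/2\rfloor$ workers.*

*(B) There are non-adjacent workers $j_1,j_2$ and partitions $\mathcal N_{j_1}=L_1\cup M_1$ and $\mathcal N_{j_2}=L_2\cup M_2$ into nonempty sets, such that $\mathfrak B$ contains*

$$\{j_1,j_2\},\quad L_1\cup\{j_2\},\quad M_1\cup\{j_2\},\quad L_2\cup\{j_1\},\quad M_2\cup\{j_1\}.$$

Condition (B) holds on every non-complete $\Delta$-regular network with $\Delta\ge2$, if any set of at most $\lceil\Delta/2\rceil+1$ workers may be Byzantine. If the network is also $\Delta$-connected and $\Delta\ge4$, the honest workers always remain connected.

On such networks the condition is nearly sharp. With $f\le\lceil\Delta/2\rceil-1$ attackers and $N>3f$, Byzantine agreement [9] gives all honest workers the same copy of all reported sample means. For fixed $\Delta$ and large $N$, a robust mean estimator [21] then has squared error $O(d/(Nm))$ with perfect agreement.

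## III. Algorithm

This section describes the protocol for the Gaussian problem that matches our lower bounds. It combines three known tools: short lists built from resilient sets [15], selection with trusted data [7], and correlated sampling [16], [20]. We do not claim that it is computationally efficient.

Let $m\ge2$. Worker $i$ computes the means $\bar S_i^1,\bar S_i^2$ of two disjoint groups of $\lfloor m/2\rfloor$ samples. Each has covariance $\tau^2I_d$, where $\tau^2\le3/m$. The second mean is never sent. The worker first obtains an estimate $x_i$ in one of three ways.

**(a) No communication.** The estimate $x_i$ is the mean of $S_i$.

**(b) Complete network with at least $n=\alpha N$ honest workers.** Every worker sends $\bar S_i^1$ to all others, and a missing message is read as $0$. Put $\ell=\lceil\alpha n/2\rceil$. For a set $I$ of workers, let $z_I$ be the average of their vectors as received by $i$. The *spread* of an $n$-set $J$ is the largest distance $\|z_I-z_{I'}\|$ between two $\ell$-subsets $I,I'\subseteq J$.

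Call an $n$-set *eligible* if it meets each previously chosen set in fewer than $\ell$ workers. Worker $i$ repeatedly chooses an eligible set $J$ of least spread and adds $z_J$ to its list, until no set is eligible.

**(c) Any network in which $G-B$ is connected and has at least $n$ workers, for every $B\in\mathfrak B$.** For each $B'\in\mathfrak B$ in parallel, the workers outside $B'$ average their vectors $\bar S_j^1$ along a spanning tree of $G-B'$. The list of worker $i$ consists of the results that it receives.

In (b) and (c), $x_i$ is the point of the list nearest to $\bar S_i^2$. This choice needs only values of the local loss. All three variants finish with the same rounding step.

**Algorithm 1: Select and round**

1. Each worker computes $x_i$ by (a), (b) or (c).
2. The public coins then reveal a unit-intensity Poisson process of points $(z,u,t)\in\mathbb R^d\times[0,\infty)^2$.
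3. Let $p_i$ be the density of $N(x_i,\sigma^2I_d)$. Among the points with $u\le p_i(z)$, worker $i$ takes the one with least $t$ and outputs $Y_i=z$.

## IV. Analysis

We first bound the error of Algorithm 1. We then construct an attack that constrains every protocol, and use it to prove matching lower bounds. Finally we turn to general learning problems. The letter $C$ denotes absolute constants that may change from line to line.

### A. Error of the algorithm

Define $r$ in the three variants by

$$r^2=\frac dm,\qquad r^2=\frac Cm\Big(\ln\frac2\alpha+\frac d{\alpha^2N}\Big),\qquad r^2=\frac Cm\Big(\ln(2|\mathfrak B|)+\frac dn\Big).\tag{1}$$

The attackers may be informed in (a), and are blind in (b) and (c).

**Lemma 1.** *Each honest worker satisfies $\mathbb E\|x_i-\theta\|\le r$. The maximum over honest workers satisfies $\mathbb E\max_i\|x_i-\theta\|\le Cr\sqrt{\ln N}$.*

*Proof.* The expected largest norm of $q$ standard Gaussian vectors in $\mathbb R^d$ is at most $\sqrt d+\sqrt{2\ln q}$. This proves (a).

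In (b), a list has fewer than $q=\lceil2/\alpha\rceil$ points. Otherwise, $q$ chosen sets would cover at least $qn-\binom q2(\ell-1)>qn/2\ge N$ workers.

Fix a set $H$ of $n$ honest workers, and let $D_0$ be the largest value of $\|z_I-\theta\|$ over $\ell$-subsets $I\subseteq H$. Since $\binom n\ell\le(en/\ell)^\ell$,

$$\mathbb ED_0\le\tau\Big(\sqrt{d/\ell}+\sqrt{2\ln(en/\ell)}\Big).$$

The set $H$ has spread at most $2D_0$, and it is not eligible at the end. Let $J$ be the first chosen set that shares an $\ell$-subset $I$ with $H$. Then $H$ was eligible when $J$ was chosen, so the spread of $J$ is at most $2D_0$. The point $z_J$ is an average of the points $z_{I'}$ over $\ell$-subsets $I'\subseteq J$. Hence $\|z_J-z_I\|\le2D_0$, and every honest list contains a point within $D=3D_0$ of $\theta$.

In (c), a list has at most $|\mathfrak B|$ points. The run with $B'=B$ gives every honest worker the same point, whose distance $D$ from $\theta$ satisfies $\mathbb ED\le\tau\sqrt{d/n}$.

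In both cases, write $\bar S_i^2=\theta+\tau\xi_i$. The attackers are blind, so the vectors $\xi_i$ are independent of the lists. Let $z$ be the point of the list of $i$ nearest to $\theta$. Let $W_i$ be the maximum of $0$ and of $\langle\xi_i,z'-z\rangle/\|z'-z\|$ over the points $z'\ne z$ of that list. The choice of $x_i$ gives

$$\|x_i-\theta\|^2-\|z-\theta\|^2\le2\tau\langle\xi_i,x_i-z\rangle\le2\tau W_i\big(\|x_i-\theta\|+\|z-\theta\|\big).$$

Thus $\|x_i-\theta\|\le D+2\tau W_i$. For lists of at most $q$ points, $\mathbb EW_i\le\sqrt{2\ln q}$ and $\mathbb E\max_iW_i\le\sqrt{2\ln(Nq)}$. Both claims follow. ∎

**Lemma 2.** *Given the estimates, $Y_i\sim N(x_i,\sigma^2I_d)$. If $q\ge2$ workers have estimates within distance $R$ of $\theta$, their outputs are all equal with probability at least $1-3R\sqrt{2\ln q}/\sigma$.*

*Proof.* The first Poisson point under the graph of an integrable function is uniform in that region. This gives the law of $Y_i$. The outputs are equal if the first point under $\max_ip_i$ also lies under $\min_ip_i$. That event has probability $\int\min_ip_i\big/\int\max_ip_i$.

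Put $a=R/\sigma$ and $\lambda=\sqrt{2\ln q}$. We may assume $0<a<\lambda$, since otherwise the claim is trivial. With $a_i=(x_i-\theta)/\sigma$, the likelihood ratio of $p_i$ to $N(\theta,\sigma^2I_d)$ is $U_i=\exp(\langle\xi,a_i\rangle-\|a_i\|^2/2)$, where $\xi$ is standard Gaussian. For $\nu=\lambda/a>1$,

$$\int\max_ip_i\le\Big(\sum_i\mathbb EU_i^\nu\Big)^{1/\nu}\le q^{1/\nu}e^{\nu a^2/2}=e^{a\lambda}.$$

Jensen's inequality gives $\int\min_ip_i\ge e^{-a\lambda-a^2/2}$. The ratio is therefore at least $1-3a\lambda$. ∎

**Theorem 1.** *Let $0<\rho\le1$, and take $r$ and the type of attackers as in (1). With $\sigma=8r/\rho$, Algorithm 1 has $\rho$-agreement and error probability $1/8$ at accuracy*

$$\varepsilon=72\,r\sqrt d/\rho.$$

*Multiplying $\sigma$ and $\varepsilon$ by $C\ln N$ gives $\rho$-unanimity.*

*Proof.* The Poisson process is independent of the estimates. By Lemmas 1 and 2, two honest workers disagree with probability at most $6r\sqrt{2\ln2}/\sigma\le\rho$. Also $\mathbb E\|Y_i-\theta\|\le r+\sigma\sqrt d\le9r\sqrt d/\rho$, and Markov's inequality gives the accuracy. For unanimity, apply Lemma 2 to all honest workers and use the second bound of Lemma 1. ∎

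For constant $\alpha$ and $N\ge d$, the estimates in (b) have squared error $O(1/m)$. Rounding them to a common value multiplies this error by $d/\rho^2$. We show next that no protocol can avoid this loss.

### B. Impact of Byzantine attackers on an arbitrary protocol

A *transition* is a probability kernel $\Lambda_\theta(d\theta',dS)$ under which $S\sim P_\theta^m$. It generates the sample of one worker together with a false parameter $\theta'$ that will be presented to that worker. We call it *blind* if $\theta'$ and $S$ are independent under every $\Lambda_\theta$.

For a prior $\pi$, let $\mu$ be the largest measure on triples $(\theta,\theta',S)$ that lies below both

$$\pi(d\theta)\Lambda_\theta(d\theta',dS)\quad\text{and}\quad\pi(d\theta')\Lambda_{\theta'}(d\theta,dS).\tag{2}$$

It describes the cases in which the worker cannot tell which parameter is the true one.

**Theorem 2.** *Let Assumption 1 hold, and let $\Lambda$ be a transition. Suppose that a protocol has error probability $\beta$ and $\rho$-agreement against informed attackers, or against blind attackers if $\Lambda$ is blind. Then there is a function $y(\theta,\omega)$, whose values are outputs or a symbol $\bot$, such that for every prior $\pi$,*

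$$\Pr_{\theta\sim\pi,\,\omega}\{y(\theta,\omega)\notin\mathcal Y_\theta\}\le\beta+C_0\rho,\tag{3}$$

$$\int\Pr_\omega\{y(\theta,\omega)\ne y(\theta',\omega)\}\,d\mu\le C_0\rho.\tag{4}$$

*Here $C_0$ is an absolute constant. Under (A), agreement on average suffices, but $y$ may then depend on $\pi$.*

The number of workers and the number of rounds do not appear in (3) and (4). The proof takes three lemmas.

**The simulated network.** A *tree of cells* is an infinite network $\tilde G$ with the following structure.

- Each node has an identity in $V$. A node with identity $i$ has exactly one neighbor with each identity in $\mathcal N_i$, and no other neighbors.
- The nodes are covered by finite cells $\mathcal C_v$, indexed by the vertices of a locally finite tree $\mathbb T$.
- The cells of two adjacent vertices share exactly one node, called their *gate*. Other pairs of cells are disjoint. We identify each gate with its edge of $\mathbb T$.
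- Each edge of $\mathbb T$ is marked *fixed* or *moving*.

A *symmetry* is an automorphism of $\tilde G$ that permutes the cells and preserves identities and marks.

Every node runs the honest code of its identity, with its own private coins and the common public coins $\omega$. For a root $v$ and a parameter $\theta$, we generate the samples as follows. Put $\theta_v=\theta$ and work outward from $v$. Let $w'$ be a child of $w$.

- If $\{w,w'\}$ is fixed, put $\theta_{w'}=\theta_w$ and give the gate a fresh sample from $P_{\theta_w}^m$.
- If it is moving, draw $\theta_{w'}$ and the sample of the gate from $\Lambda_{\theta_w}$.

The nodes of $\mathcal C_w$ that are not gates receive fresh samples from $P_{\theta_w}^m$. Write $\mathbf P_{v,\theta}$ for the law of the resulting execution. This law does not change when the root is moved along a fixed edge.

A set $\tilde H\subseteq\mathcal C_v$ is *admissible* if two conditions hold. Its identities map it bijectively onto $V\setminus B$ for some $B\in\mathfrak B$, and any two of its nodes with adjacent identities are adjacent.

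**Lemma 3.** *Under $\mathbf P_{v,\theta}$, the outputs of an admissible set $\tilde H\subseteq\mathcal C_v$ have the joint law of the honest outputs on $G$ under some attack by $B$, with true parameter $\theta$. If $\Lambda$ is blind, so is the attack.*

*Proof.* The nodes of $\mathcal C_v$ have independent samples from $P_\theta^m$. Identify the real honest workers with $\tilde H$, and let the attackers simulate all other nodes.

A neighbor of a node of $\tilde H$ either lies in $\tilde H$ or has an identity in $B$. In the second case, the attacker with that identity relays messages between the simulated node and the real worker. By induction on the rounds, the honest workers see exactly what $\tilde H$ sees. Only finitely many simulated nodes matter up to any given round.

If a moving gate is honest, the attackers draw the parameter beyond it from its conditional law given the sample of that gate. For a blind transition they do not need the sample. ∎

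**Lemma 4.** *Under the hypotheses of Theorem 2, fix $\pi$ and put $\eta=1000\rho$. There are a tree of cells, a moving edge $e=\{o,o'\}$ and symmetries $g,h,k$ with these properties.*

1. *The symmetries $g,h$ generate a free group of rank two, which acts freely on the vertices of $\mathbb T$.*
2. *The paths from $o$ to $go$, from $o$ to $ho$, and from $o'$ to $ko$ use only fixed edges.*
3. *The gate $e$ lies in an admissible subset of $\mathcal C_o$.*
4. *Each of the following has average at most $\eta$ over $\theta\sim\pi$:*

$$\mathbf P_{o,\theta}\{Y_e\ne Y_{ge}\},\qquad\mathbf P_{o,\theta}\{Y_e\ne Y_{he}\},\qquad\mathbf P_{o',\theta}\{Y_e\ne Y_{ke}\}.$$

*With $\rho$-agreement for every pair, the construction does not depend on $\pi$.*

*Proof.* We use the fact that two non-commuting elements of a free group generate a free group of rank two.

*Case (B).* Let $\mathbb T$ be the Cayley tree of the free group on $s,t$. Each cell consists of a copy of $G-\{j_1,j_2\}$ and four gates. The gate $\{v,vs\}$ has identity $j_1$. It is adjacent to the copy of $L_1$ in $\mathcal C_v$ and to the copy of $M_1$ in $\mathcal C_{vs}$. The gate $\{v,vt\}$ is defined in the same way from $j_2,L_2,M_2$.

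The copy of $G-\{j_1,j_2\}$ in a cell is admissible. It remains admissible if we add one gate and delete the part of that gate's neighborhood to which it is not attached in this cell. We can therefore compare each gate with one of its neighbors in the cell, and compare two such neighbors with each other. By Lemma 3, any two gates of $\mathcal C_v$ disagree with probability at most $3\rho$ under $\mathbf P_{v,\theta}$.

Mark $\{v,vt\}$ as moving when the exponents of $s$ in $v$ sum to zero. All other edges are fixed. Take $o=1$ and $o'=t$. Let $g,h,k$ be left multiplication by $sts^{-1}$, $s^{-1}ts$ and $t$. These maps preserve the marks, and properties 1–3 hold. Going from $e$ to $ge$ or $he$ takes four comparisons within cells, and going to $ke$ takes one. This gives property 4 with the bound $12\rho$.

*Case (A).* Put $n=\lceil N/2\rceil\ge3$. If $N$ is even, let one worker always be Byzantine and silent, and delete it. We may thus assume that $N=2n-1$ and that every $n$-set can be the honest set.

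Let $O$ be the odd graph. Its vertices are the $n$-subsets of $V$. For $x\in X$, an edge labeled $x$ joins $X$ to $X^c+x$, where $+$ and $-$ denote adding and removing an element.

Let $\mathbb T$ be the universal covering tree of $O$. The nodes of $\tilde G$ are the edges of $\mathbb T$, and their identities are their labels. The cell $\mathcal C_v$ consists of the $n$ edges at $v$, all linked to each other. The two cells of a node with identity $x$ have identity sets $X$ and $X^c+x$, so the node has exactly one neighbor with every other identity. Every cell is admissible. We mark the edges of $O$ and lift the marks to $\mathbb T$. All deck transformations are then symmetries.

Choose a vertex $A$ of $O$, distinct $a,b,c\in A$, and distinct $p,p'\notin A$. The labels $(a,p,b,a,p,b)$ trace the closed walk

$$A,\quad A^c+a,\quad A-a+p,\quad A^c+a+b-p,\quad A-b+p,\quad A^c+b,\quad A.$$

Let $o$ lie above $A$, and let $e$ be the edge labeled $c$ at $o$. Let $g,h,k$ be the deck transformations that send $o$ to the ends of the lifts of

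$$(a,p,b,a,p,b),\qquad(a,p',b,a,p',b),\qquad(c,p,b,c,p,b).$$

The first two walks are cyclically reduced, have equal length, and are neither equal nor inverse. So they do not commute, and property 1 holds.

Call a marking *suitable* if the edge labeled $c$ at $A$ is moving and all other edges of the three walks are fixed. That edge is used only once, because the walks visit $A$ only at their ends. A suitable marking gives properties 2 and 3.

For distinct $x,x'\in X$, let $D(X,x,x')$ be the $\pi$-average probability that gates $x,x'$ disagree in a root cell above $X$. Going from $e$ to $ge$, $he$ and $ke$ takes $7$, $7$ and $6$ comparisons. For a suitable marking, the quantities in property 4 are therefore bounded by a sum of $20$ values of $D$. With $\rho$-agreement, each value is at most $\rho$, and any suitable marking works.

With agreement on average, Lemma 3 says that the mean of $D$ over all triples is at most $\rho$, for every marking. Choose $(A,a,b,c,p,p')$ uniformly. Independently, mark each edge of $O$ as moving with probability $1/18$. Permutations of $V$ act transitively on the triples, so each of the $20$ triples is uniform and independent of the marking. The expected sum is thus at most $20\rho$. The marking is suitable with probability at least $\frac1{18}(\frac{17}{18})^{17}>\frac1{50}$. Hence some suitable outcome has sum at most $1000\rho$. ∎

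The next lemma is the known spectral gap for free group actions on independent variables; see [14]. We include the short proof.

**Lemma 5.** *Let the free group on $g,h$ permute a countable family of independent random variables and preserve their joint law. Suppose that each finite subfamily is disjoint from its images under all but finitely many group elements. If $Z$ is a function of the family and $Z'$ is an independent copy of $Z$, then*

$$\Pr\{Z\ne Z'\}\le4\big(\Pr\{Z\ne Z\circ g\}+\Pr\{Z\ne Z\circ h\}\big).$$

*Proof.* Let $MF$ be the average of $F\circ\gamma$ over $\gamma\in\{g^{\pm1},h^{\pm1}\}$. The operator $M$ is self-adjoint on $L^2$. Let $F$ have mean zero and norm one, and depend on finitely many variables. Then $\langle F,F\circ\gamma\rangle=0$ for all but a finite number $K$ of group elements.

By Kesten's theorem [13], simple random walk on this group has operator norm $\sqrt3/2$. After $2q$ steps it is therefore at any given element with probability at most $(\sqrt3/2)^{2q}$. The spectral theorem and Jensen's inequality give

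$$\langle F,MF\rangle^{2q}\le\langle F,M^{2q}F\rangle\le K(\sqrt3/2)^{2q}.$$

Let $q\to\infty$. By density, $\langle F,MF\rangle\le\frac{\sqrt3}2\|F\|^2$ for every $F\in L^2$ with mean zero.

If $Z$ has finitely many values, apply this to $F=\mathbf 1\{Z=z\}-\Pr\{Z=z\}$ and sum over $z$. We obtain

$$\tfrac12\big(\Pr\{Z\ne Z\circ g\}+\Pr\{Z\ne Z\circ h\}\big)\ge\big(1-\tfrac{\sqrt3}2\big)\Pr\{Z\ne Z'\}.$$

Since $1-\sqrt3/2>1/8$, the claim follows. For general $Z$, take the limit along increasing finite partitions of the range that separate points. ∎

*Proof of Theorem 2.* Take the objects of Lemma 4. Under $\mathbf P_{o,\theta}$ and given $\omega$, let $y(\theta,\omega)$ be the value that $Y_e$ takes with probability greater than $1/2$. If there is no such value, put $y(\theta,\omega)=\bot$.

*Step 1: the output is almost determined by $\theta$ and $\omega$.* Let $\mathbb T_0$ be the set of vertices joined to $o$ by fixed edges. To each node in a cell of $\mathbb T_0$, attach one random variable. It consists of the node's sample and private coins and, for a moving gate, everything drawn beyond that gate.

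Given $\theta$ and $\omega$, these variables are independent and determine the execution. Properties 1 and 2 show that $g,h$ act on them as Lemma 5 requires.

Let $Y'$ be a conditionally independent copy of $Y_e$. If the largest conditional atom of $Y_e$ has mass $p$, then $\Pr\{Y_e\ne Y'\mid\omega\}\ge1-p$. Considering $p>1/2$ and $p\le1/2$ separately gives

$$\Pr\{Y_e\ne y(\theta,\omega)\mid\omega\}\le2\Pr\{Y_e\ne Y'\mid\omega\}.$$

Apply Lemma 5, average over $\omega$ and $\theta$, and use property 4:

$$\int\mathbf P_{o,\theta}\{Y_e\ne y(\theta,\omega)\}\,\pi(d\theta)\le16\eta.\tag{5}$$

By property 3 and Lemma 3, $Y_e\notin\mathcal Y_\theta$ has probability at most $\beta$. Together with (5), this proves (3).

*Step 2: the same holds from the other side of the gate.* By property 2, $\mathbf P_{o',\theta'}=\mathbf P_{ko,\theta'}$. Under this law, $(Y_{ke},\omega)$ is distributed as $(Y_e,\omega)$ is under $\mathbf P_{o,\theta'}$. Property 4 and (5) give

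$$\int\mathbf P_{o',\theta'}\{Y_e\ne y(\theta',\omega)\}\,\pi(d\theta')\le17\eta.\tag{6}$$

*Step 3: the gate cannot tell the two sides apart.* Condition on $\theta_o=\theta$, $\theta_{o'}=\theta'$ and the sample $S$ of gate $e$. The two sides of $e$ are then generated independently, outward from $o$ and from $o'$. This conditional law is the same whether the root is $o$ or $o'$. The laws of the conditioning triple in (5) and (6) are the two measures in (2), and both dominate $\mu$.

If $y(\theta,\omega)\ne y(\theta',\omega)$, then $Y_e$ differs from at least one of these values. The left side of (4) is therefore at most $33\eta$. We may take $C_0=33000$. ∎

### C. Lower bounds on the error

From now on, $\rho_0>0$ is a sufficiently small absolute constant.

**Theorem 3.** *Let Assumption 1 hold and let $0<\rho\le\rho_0$. Suppose that a protocol for the Gaussian problem with accuracy $\varepsilon$ has error probability $1/8$ and $\rho$-agreement. Then, for an absolute constant $c_1>0$,*

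$$\varepsilon^2\ge c_1\frac d{m\rho^2}\quad\text{against blind attackers},$$

$$\varepsilon^2\ge c_1\frac{d^2}{m\rho^2}\quad\text{against informed attackers}.$$

*Under (A), agreement on average suffices.*

*Proof.* Let $\pi$ be uniform on a large cube $Q$, and write $\zeta=\theta'-\theta$.

Against blind attackers, let $\zeta$ be uniform in the ball of radius $1/\sqrt m$, independently of $S$. The minimum of the measures $P_\theta^m$ and $P_{\theta'}^m$ has mass $2\Phi(-\sqrt m\|\zeta\|/2)\ge1/2$, where $\Phi$ is the standard normal distribution function. Put $\delta=1/(2\sqrt m)$.

Against informed attackers, draw $\theta'\sim N(\bar S,I_d/m)$, where $\bar S$ is the sample mean. The density of $(\theta',S)$ is a function of $S$ times

$$\exp\big(-\tfrac m2\|\bar S-\theta\|^2-\tfrac m2\|\bar S-\theta'\|^2\big).$$

It is symmetric in $\theta,\theta'$, so the two measures in (2) coincide where $\theta,\theta'\in Q$. Here $\zeta\sim N(0,2I_d/m)$. Put $\delta=\frac12\sqrt{d/m}$.

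In both cases $\zeta$ has a radial nonincreasing density $\kappa$, and $\Pr\{\|\zeta\|\ge\delta\}\ge1/2$. On $Q\times Q$, the $(\theta,\theta')$-marginal of $\mu$ has density at least $\kappa(\theta'-\theta)/(2|Q|)$.

Take $Q$ so large that $\Pr\{\theta+\zeta\notin Q\}\le\rho$. For the function $y$ of Theorem 2, define the level sets

$$A_\omega(\theta)=\{\theta''\in Q:y(\theta'',\omega)=y(\theta,\omega)\}.$$

By (4), with $\theta\sim\pi$, $\zeta$ and $\omega$ independent,

$$\Pr\{\theta+\zeta\notin A_\omega(\theta)\}\le(2C_0+1)\rho.\tag{7}$$

Call a level set *small* if its volume is at most twice that of a ball of radius $\varepsilon$. In any other level set, $y(\theta,\omega)\notin\mathcal Y_\theta$ on at least half of the volume. By (3), $A_\omega(\theta)$ is small with probability at least $1-2(1/8+C_0\rho)\ge1/2$.

A level set of volume zero is left with probability one. Let $A$ be a small level set of positive volume, and let $A^*$ be the centered ball with the same volume. Its radius $R$ is at most $2\varepsilon$. The Riesz rearrangement inequality [17, Theorem 3.7] states that

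$$\int_A\int_A\kappa(\theta'-\theta)\,d\theta'd\theta\le\int_{A^*}\int_{A^*}\kappa(\theta'-\theta)\,d\theta'd\theta.$$

Thus a uniform point of $A$ is at least as likely to leave $A$ as a uniform point of $A^*$ is to leave $A^*$.

The intersection of $A^*$ with its translate by $\zeta$ consists of two spherical caps. For fixed $\zeta$, the probability of leaving $A^*$ is therefore $\Pr\{|X_1|\le\|\zeta\|/(2R)\}$, where $X$ is uniform in the unit ball.

The coordinate $X_1$ has variance at most $1/d$, so $\Pr\{|X_1|\le2/\sqrt d\}\ge3/4$. Its density is symmetric and unimodal, so $u\mapsto\Pr\{|X_1|\le u\}$ is concave for $u\ge0$. Hence

$$\Pr\{|X_1|\le u\}\ge\tfrac34\min\{1,u\sqrt d/2\}.$$

Combining these estimates with (7) gives

$$(2C_0+1)\rho\ge\frac3{16}\min\Big\{1,\frac{\delta\sqrt d}{8\varepsilon}\Big\}.$$

For small $\rho_0$ the minimum cannot equal one. So $\varepsilon$ is at least a constant times $\delta\sqrt d/\rho$. The two values of $\delta$ give the two bounds. ∎

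The informed bound matches variant (a) of Theorem 1 on every network that satisfies Assumption 1. The blind bound matches variant (b) when $N\ge d$ and the honest fraction is constant. It matches variant (c) up to a factor $\ln N$ when the number of attackers is bounded and at least $d$ honest workers remain connected. On a large $\Delta$-regular, $\Delta$-connected network of fixed degree, two attackers beyond the classical limit thus raise the squared error from $O(d/(Nm))$ to $\Omega(d/m)$.

### D. General learning problems

An algorithm $\mathcal A$ with random string $\omega$ is *$\rho$-replicable* [11] if $\Pr\{\mathcal A(S,\omega)\ne\mathcal A(S',\omega)\}\le\rho$ for every $\theta$ and independent samples $S,S'$ from $P_\theta$. Running it at each worker gives $\rho$-agreement against any attackers. The next theorem is a converse.

**Theorem 4.** *Let Assumption 1 hold, and let the parameter, sample and output spaces be finite. Suppose that a protocol with $m$ samples per worker has error probability $\rho$ and $\rho$-agreement against informed attackers. Then some algorithm with $m$ samples in total is $C\rho$-replicable and has error probability $C\rho$. Under (A), agreement on average suffices.*

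*Proof.* Consider a finite zero-sum game. One player chooses $\theta$. The other chooses a map $\mathcal A$ from samples to outputs and a map $y_0$ from parameters to outputs. The loss is the probability, over $S\sim P_\theta^m$, that $\mathcal A(S)=y_0(\theta)\in\mathcal Y_\theta$ fails.

Fix a prior $\pi$. Let $\Lambda_\theta$ draw $S\sim P_\theta^m$ and then draw $\theta'$ from the posterior given $S$, with an arbitrary choice where the posterior is undefined. The two measures in (2) coincide. By Theorem 2,

$$y(\theta',\omega)=y(\theta,\omega)\in\mathcal Y_\theta$$

fails with probability at most $(2C_0+1)\rho$. Write $\theta'$ as a function of $S$ and an independent seed. Fix values of the seed and of $\omega$ that do at least as well as the average, and replace $\bot$ by an arbitrary output. This gives a pair $(\mathcal A,y_0)$ with average loss at most $(2C_0+1)\rho$ under $\pi$.

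By the minimax theorem, some random pair has expected loss at most $(2C_0+1)\rho$ for every $\theta$. Use that pair as the random string. Two runs agree whenever both return $y_0(\theta)$. ∎

Against informed attackers, communication therefore improves the failure probability by at most a constant factor. This constant does not depend on the problem or on the network.

We next show that the public coins are necessary. Related obstructions are known for replicable learners without shared randomness [22].

**Theorem 5.** *Let Assumption 1 hold. Suppose that a protocol without public coins has error probability $1/2$ and $\rho_0$-agreement against blind attackers. Let $\theta_0,\dots,\theta_q$ be distinct parameters such that consecutive laws $P_{\theta_l}^m$ and $P_{\theta_{l+1}}^m$ have total variation distance at most $1/2$. Then one output is acceptable for all of them. In particular, the Gaussian problem restricted to a convex set $\Theta$ requires $\varepsilon\ge\frac12\operatorname{diam}\Theta$, for every $m$.*

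*Proof.* Let the transition move from $\theta_l$ to each neighboring parameter with probability $1/2$, independently of $S$. At the two ends, it stays in place with the remaining probability. The function $y$ of Theorem 2 now depends on $\theta$ alone.

With $\pi$ concentrated at $\theta_l$, the left side of (3) is zero or one, and the right side is less than one. Hence $y(\theta_l)\in\mathcal Y_{\theta_l}$.

With $\pi$ uniform on $\{\theta_l,\theta_{l+1}\}$, the pair $(\theta_l,\theta_{l+1})$ has $\mu$-mass at least $1/8>C_0\rho_0$. By (4), $y(\theta_l)=y(\theta_{l+1})$.

For the last claim, subdivide the segment between any two points of $\Theta$. ∎

Theorem 5 covers deterministic iterative methods whose outputs are limits. Under Assumption 1, no deviation test of the kind used in [1], [2] can always bring all honest workers to one limit that is more accurate than this trivial bound.

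Finally, agreement changes which problems can be learned at all. Call a class of binary classifiers *learnable in consensus* if, for all $\varepsilon,\beta,\rho>0$, some protocol with finitely many samples and a bounded number of rounds has the following guarantees against blind attackers. For every realizable distribution, it has $\rho$-agreement, and each honest output has classification error at most $\varepsilon$ with probability at least $1-\beta$.

**Theorem 6.** *Under Assumption 1, a class on a countable domain is learnable in consensus if and only if its Littlestone dimension is finite.*

*Proof.* We use the following known result [18]–[20]. On a countable domain, a class has $\rho$-replicable realizable PAC learners for all $\varepsilon,\beta,\rho>0$ if and only if its Littlestone dimension is finite.

If the dimension is finite, each worker runs such a learner with the public coins.

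Conversely, take a protocol with $T$ rounds and use the transition $\theta'=\theta$. All samples in the tree of cells then come from the same distribution. The output $Y_e$ depends only on the finitely many nodes within distance $T$ of $e$, so one learner can compute it from finitely many samples. By Lemma 3, this learner is as accurate as the protocol.

Apply (5) with $\pi$ concentrated at $\theta$. It shows that the learner returns $y(\theta,\omega)$ except with probability $C_0\rho$. Two runs with the same coins and independent samples therefore differ with probability at most $2C_0\rho$. Since $\varepsilon,\beta,\rho$ are arbitrary, the Littlestone dimension is finite. ∎

For example, threshold classifiers on the rationals have VC dimension one, so each worker can learn them alone. Their Littlestone dimension is infinite, so under Assumption 1 they are not learnable in consensus.

## V. Conclusion

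We have shown that under Assumption 1, which lets attackers hold half of a neighborhood, exact consensus forces a protocol to behave like a replicable algorithm. For a Gaussian mean this removes the gain from collaboration, up to a constant factor. The resulting rates are tight for informed attackers on every such network. For blind attackers they are tight on complete networks with $N\ge d$ and a constant honest fraction.

Several cases remain open. For blind attackers on a complete network with $N<d$ and a constant honest fraction, our bounds on the squared error differ by a factor of order $d/N$. The constant $\rho_0$ is very small, and we have not optimized it. Under (B), the proof needs the two exposed workers to take part in the agreement, whereas under (A) it allows a small fraction of the honest workers to be left out. The attack simulates a number of nodes that grows exponentially with the number of rounds, so the lower bounds do not cover computationally bounded attackers. They also do not cover signed messages.
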